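# Ranking by Pairwise Comparison: Constant-Factor Risk Minimization for All Stable Label-Invariant Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—In ranking by pairwise comparison, one classifier is trained for each pair of labels, and a ranking procedure combines their votes. We give a deterministic polynomial-time procedure that sees only binary votes and is not told the loss function. Suppose that every predicted preference holds with probability at least 1/4, as majority votes do. Then the risk of its output is within a factor $O(\gamma^5)$ of the minimum, simultaneously for all label-invariant distances that satisfy a convexity condition called $\gamma$-stability. The factor is large, but independent of the number of labels. Kendall's tau, the footrule, the Euclidean rank distance, maximum displacement, Ulam's distance, the top-$k$ set distance and the 0/1-loss are all 8-stable. Stability is also necessary: if any procedure achieves a factor $\alpha$ from all such votes for a label-invariant distance, then ours achieves $O(\alpha^5)$.

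## I. INTRODUCTION

A bookshop predicts how a customer would rank its new titles. The editor of its newsletter cares only about the first five. The sales manager counts wrongly ordered pairs. A clerk who arranges a shelf counts the books that have to be moved. Can one prediction serve all three, and can it be made from yes-or-no judgments about pairs of titles?

Hüllermeier and Fürnkranz [10] showed that *ranking by pairwise comparison* (RPC), with exact probabilities and weighted voting, minimizes the risk for Spearman's rank correlation. They also observed that the decomposition into pairs discards information needed to minimize the 0/1-loss. This raises the question of how much the decomposition costs for other losses.

We answer this question, up to a polynomial in the approximation factor, for label-invariant distances and binary votes that may err on any pair without a majority of more than 3/4. There is an obvious necessary condition for a constant factor: when the votes happen to form a ranking, that ranking must be a good prediction. We show that this condition is sufficient. Moreover, the cycles among the votes can be resolved in a single way that is good for every such distance at once.

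The proof has two parts. First, every tournament has an ordering in which disjoint backward arcs can be placed in small, almost disjoint, strongly connected sets. Second, a stable label-invariant distance is determined, up to a constant factor, by the cost of exchanging disjoint pairs of labels.

Section II introduces the distances. Section III states the problem and reviews earlier work. The procedure is given in Section IV and its risk is analyzed in Section V.

## II. DISTANCES BETWEEN RANKINGS

Let $\mathcal L$ be a set of $m$ labels. A ranking is a bijection $\sigma:\mathcal L\to\{1,\dots,m\}$. We write $a\succ_\sigma b$, and say that $a$ is *above* $b$, if $\sigma(a)<\sigma(b)$. Let $\mathrm{Inv}(\sigma,\tau)$ be the set of unordered pairs that $\sigma$ and $\tau$ order differently. A *matching* is a set of disjoint pairs.

A *distance* $D$ is a pseudometric on rankings. It is *label-invariant* if $D(\sigma g,\tau g)=D(\sigma,\tau)$ for every permutation $g$ of $\mathcal L$, where $\sigma g=\sigma\circ g$. Such a distance ignores the names of the labels but may treat positions very differently.

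We call $D$ **$\gamma$-stable** if

$$D(\sigma,\pi)\le\gamma\,\mathbb E\,D(\sigma,\tau)\tag{1}$$

for all rankings $\sigma,\pi$ and every random ranking $\tau$ that agrees with $\pi$ on each pair with probability at least 1/4. Increasing $\gamma$ preserves (1), so we assume $\gamma\ge4$ in all estimates.

**Lemma 1:**

(a) A distance of the form $D(\sigma,\tau)=N_\sigma(\mathbf 1_{\mathrm{Inv}(\sigma,\tau)})$ is 4-stable if each $N_\sigma$ is a seminorm that is monotone on nonnegative vectors. This covers Kendall's tau and the 0/1-loss.

(b) Ulam's distance, the least number of labels that must be removed and reinserted, is 8-stable.

(c) Let $f:\{1,\dots,m\}\to\mathbb R$ be monotone, and let $\|\cdot\|$ be a norm invariant under permutations and sign changes of coordinates. Then $\|f\circ\sigma-f\circ\tau\|$ is 8-stable. This covers the footrule, the Euclidean rank distance, maximum displacement, their position-discounted versions, and the symmetric difference of top-$k$ sets.

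(d) A monotone norm of finitely many $\gamma$-stable distances is $\gamma$-stable.

**Proof:** Let $\sigma,\pi,\tau$ be as in (1). Part (a) follows from $\mathbf 1_{\mathrm{Inv}(\sigma,\pi)}\le4\,\mathbb E\,\mathbf 1_{\mathrm{Inv}(\sigma,\tau)}$ and Jensen's inequality. Part (d) also follows from Jensen's inequality.

For (b), Ulam's distance is the vertex cover number of the graph of inverted pairs. If a largest matching in $\mathrm{Inv}(\sigma,\pi)$ has size $\nu$, then $D(\sigma,\pi)\le2\nu$ and $\mathbb E\,D(\sigma,\tau)\ge\nu/4$.

For (c), say that $a$ *crosses* $t$ in $\tau$ if exactly one of $\sigma(a),\tau(a)$ is at most $t$. The displacement $|f(\sigma(a))-f(\tau(a))|$ is the sum of $w_t=|f(t+1)-f(t)|$ over the cuts $t$ crossed. Let $K_s(\tau)$ be the sum of the $s$ largest displacements, or of all of them if $s>m$. It is nondecreasing and concave in $s$.

Let $S$ be a set of labels with $\pi(a)>\sigma(a)$, and put

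$$C(a)=\{b:\sigma(b)\ge\pi(a)>\pi(b)\}.$$

Each $b\in C(a)$ forms a pair of $\mathrm{Inv}(\sigma,\pi)$ with $a$. Go through $S$ in decreasing order of $\pi(a)$, adding one new element of $C(a)$ to an initially empty set $S'$ whenever possible.

Fix $t$, and let $a_1,\dots,a_n$ be the members of $S$ that cross $t$ in $\pi$, in this order. The labels $a_1,\dots,a_i$ all cross $\pi(a_i)-1$ downward. Every cut is crossed equally often in both directions, so $|C(a_i)|\ge i$. We can therefore choose distinct $b_i\in C(a_i)\cap S'$ in turn. Take the element added for $a_i$ if there was one. Otherwise $C(a_i)$ was already contained in $S'$, and we take any unused element of it.

Since $\sigma(a_i)\le t<\sigma(b_i)$, the pairs $\{a_i,b_i\}$ are disjoint. Whenever $\tau$ inverts one of them, one of its labels crosses $t$ in $\tau$. Hence at least $n/4$ labels of $S\cup S'$ cross $t$ in expectation. Summing with weights $w_t$, the total displacement of $S$ in $\pi$ is at most $4\,\mathbb E\,K_{2|S|}(\tau)$.

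The same holds for labels that move up. If the $s$ largest displacements in $\pi$ include $s_1$ downward and $s_2$ upward moves, then

$$K_s(\pi)\le4\,\mathbb E\,[K_{2s_1}(\tau)+K_{2s_2}(\tau)]\le8\,\mathbb E\,K_s(\tau).$$

By Ky Fan's dominance principle [3], domination of all these partial sums implies domination in every norm of the stated kind. Apply this to the expected sorted displacement vector of $\tau$, and then use Jensen's inequality. □

## III. PAIRWISE PREFERENCE LEARNING

### A. The Learning Problem

Fix an instance $x$ and let its true ranking $\tau$ be drawn from $\Pr(\cdot\mid x)$. The risk of a prediction $\sigma$ is

$$R(\sigma)=\mathbb E\,D(\sigma,\tau).$$

The base learners supply a tournament $T$ on $\mathcal L$, in which an arc $a\to b$ is a vote for $a$ over $b$. For $\delta>0$, we call $T$ **$\delta$-admissible** if

$$\Pr(a\succ_\tau b\mid x)\ge\delta\quad\text{for every arc }a\to b.\tag{2}$$

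Bayes-optimal classifiers give $\delta=1/2$. Thresholding probability estimates whose errors are at most 1/4 gives $\delta=1/4$.

Let $\mathrm{Back}(\sigma)$ be the set of pairs on which $\sigma$ disagrees with $T$. The corresponding arcs are its *backward arcs*. We seek a ranking, computed from $T$ alone, whose risk is close to the minimum.

### B. Earlier Approaches

Hüllermeier and Fürnkranz [11] adapt RPC to different losses by changing the ranking procedure. For Kendall's tau, weighted voting has approximation factor at most 5 [6], and a constant factor for the footrule follows from [8]. Algorithms for Ulam's distance instead remove labels to destroy cycles [5]. The recent framework of [4] also uses different subroutines for Kendall's tau and Ulam's distance.

Closest to our aim are reductions of ranking to classification [1], [2]. Ailon and Mohri [1] show that randomized QuickSort has expected loss at most twice that of the classifier. Their losses are sums, over inverted pairs, of position weights that are symmetric and monotone and satisfy a triangle inequality. Our constants are much worse, but our guarantee is deterministic and needs no additive form. Maximum displacement and Ulam's distance, for example, have no such form. Simultaneous guarantees have also been studied for the $\ell_p$-norms in correlation clustering [7].

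Neither form of voting is sufficient for our purpose.

*Weighted voting.* Let $m\ge4$ and let $\tau=\sigma$ with probability $1-2/m$. Otherwise, let $\tau$ move the first label of $\sigma$ to the end. Weighted voting reverses the first two labels. Its 0/1-risk and its Ulam risk are thus at least $1-2/m$, against $2/m$ for $\sigma$.

*Binary voting.* Let the labels $1,\dots,2n$ always appear in this order. Put two further labels together at the top or at the bottom, each with probability 1/2. It is 1/2-admissible to let these two beat the odd labels and lose to the even ones. Sorting by wins then reverses every pair $\{2j-1,2j\}$. Its Ulam risk is at least $n$, while the minimum is at most 1.

## IV. A RANKING PROCEDURE

A *split* of $S\subseteq\mathcal L$ is a partition $(A,W,B)$ of $S$ such that $A$ and $B$ are nonempty and all arcs between them point from $A$ to $B$. The set $W$ may be empty. The split is *thin* if $|W|\le\min(|A|,|B|)$.

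**Lemma 2:** From a thin split of $S$ one can compute, in polynomial time, a thin split $(A,W,B)$ of $S$ and directed triangles

$$w\to w^+\to w^-\to w\qquad(w\in W),$$

with $w^+\in A$ and $w^-\in B$, such that every label lies in at most two of the triangles.

**Proof:** Suppose that some $W'\subseteq W$ has a set $B'$ of in-neighbors in $B$ with $2|B'|<|W'|$. Replace the split by

$$\bigl(A\cup W',\ (W\setminus W')\cup B',\ B\setminus B'\bigr).$$

All arcs between the outer parts still point forward. The middle part has size

$$|W|-|W'|+|B'|<|W|-|B'|\le|B\setminus B'|.$$

We thus have a thin split with a smaller middle part. Proceed symmetrically if some $W'$ has fewer than $|W'|/2$ out-neighbors in $A$. Such sets can be found by bipartite matching.

When neither step applies, Hall's theorem gives maps $w\mapsto w^+\in A$ and $w\mapsto w^-\in B$, each at most two-to-one, with $w^-\to w\to w^+$. The arc $w^+\to w^-$ is present by the definition of a split. □

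The procedure ORDER$(S)$ works in the subtournament on $S$. It uses in-neighborhoods $N^-$, out-neighborhoods $N^+$ and degrees $d^-,d^+$ within $S$. All free choices follow a fixed enumeration of the labels.

1. Sort $S$ by number of wins, largest first.
2. For each backward arc $v\to u$ of this list, choose a maximal family of internally disjoint directed paths from $u$ to $v$ of length 2 or 3, including all those of length 2. Let $J$ be the set of their interior labels. Put
$$A=(\{v\}\cup N^-(v))\setminus J,\qquad B=(\{u\}\cup N^+(u))\setminus J,$$
and let $W$ be the rest of $S$.
3. If none of these splits is thin, return the sorted list. We then call $S$ *terminal*.
4. Otherwise apply Lemma 2 to a thin one, and let $(A,W,B)$ be the result. Call the union $H$ of its triangles a *hub*. Return ORDER$(A\setminus H)$, followed by $H$ in any order, followed by ORDER$(B\setminus H)$.

Step 2 does produce splits, since a common label of $A$ and $B$, or an arc from $B$ to $A$, would give a further path. The recursive calls concern disjoint proper subsets of $S$, so the running time is polynomial. From now on, let

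$$\rho=\mathrm{ORDER}(\mathcal L).$$

The use of degree orderings to find either small separations or many short paths is familiar from Pilipczuk's work on the pathwidth of tournaments [12]. We need the following global property.

**Theorem 3:** For every tournament $T$ and every matching $X\subseteq\mathrm{Back}(\rho)$, there are sets $Q_e\supseteq e$, $e\in X$, such that

- each $Q_e$ has at most six labels and induces a strongly connected subtournament;
- each label belongs to at most 13 of the sets.

**Proof:** The hubs and terminal sets partition $\mathcal L$. Consider a backward arc $v\to u$ and the last call whose set contains both labels. Either this set is terminal, or at least one of $u,v$ belongs to its hub.

*Hubs.* Here $u\in A\cup H$ and $v\in H\cup B$. For each $z\in H$, fix a triangle $\Delta(z)$ from Lemma 2 that contains $z$. For $z\notin H$, put $\Delta(z)=\{z\}$. Let $Q_e=\Delta(u)\cup\Delta(v)$. The set $\Delta(u)$ contains a label of $A$ and $\Delta(v)$ contains a label of $B$, so there is an arc from the first set to the second. Together with $v\to u$, this makes $Q_e$ strongly connected.

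A label of $H$ shares a triangle with at most four other labels. Since $X$ is a matching, it is used in at most four sets $Q_e$ for which it is not a member of $e$.

*Terminal sets.* Let $n=|S|$, let $i<j$ be the positions of $u,v$ in the sorted list, and let $p$ be the number of paths found in step 2. Each path removes exactly one label from $N^-(v)$ and one from $N^+(u)$. Hence

$$|A|=d^-(v)+1-p,\qquad|B|=d^+(u)+1-p.$$

The list is sorted, so $d^-(v)+d^+(u)\ge n-1$, and therefore $|W|\le2p-1$. The split is not thin, which gives $\min(|A|,|B|)\le2p-2$, that is,

$$3p\ge\min(d^-(v),d^+(u))+3.$$

Among the first $j$ labels, $v$ has the largest in-degree, so $d^-(v)\ge(j-1)/2$. Likewise $d^+(u)\ge(n-i)/2$. With $t(e)=\min(j,n+1-i)$, we obtain $p>t(e)/6$.

At most $t$ pairs of $X$ inside $S$ have $t(e)\le t$, since each lies within the first $t$ or the last $t$ positions. Process these pairs in increasing order of $t(e)$, selecting one of the paths for each. Call a label *full* once it is interior to 12 selected paths.

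When $e$ is processed, fewer than $2t(e)/12<p$ labels are full. Some path for $e$ therefore has no full interior label. Select it, and let $Q_e$ be its set of labels. The backward arc closes this path to a directed cycle of length at most four.

In both cases, each label is used at most once more, as a member of its own pair. □

## V. RISK MINIMIZATION

In Subsections A and B, $D$ is label-invariant and $\gamma$-stable.

### A. Exchanging Labels

We identify a matching $Y$ with the permutation that exchanges the labels of each of its pairs. For any set $X$ of pairs, define its *exchange cost*

$$c_\sigma(X)=\max\{D(\sigma,\sigma Y):Y\subseteq X\text{ a matching}\}.$$

Invariance and the triangle inequality give, for all rankings $\sigma,\pi$ and label permutations $g,h$,

$$D(\sigma,\sigma gh)\le D(\sigma,\sigma g)+D(\sigma,\sigma h),\tag{3}$$

$$D(\sigma,\sigma g)\le D(\sigma,\pi g)+D(\sigma,\pi),\tag{4}$$

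$$D(\sigma,\sigma g)\le D(\pi,\pi g)+2D(\sigma,\pi).\tag{5}$$

By (3), $c_\sigma(X\cup X')\le c_\sigma(X)+c_\sigma(X')$.

A pair $e$ lies *under* a pair $e'$ in $\sigma$ if the two share a label and the other label of $e$ lies between the labels of $e'$. We allow $e=e'$.

**Lemma 4:**

(a) Let $X$ be a set of pairs in which every label has at most one partner above it and at most one below it in $\sigma$. If every pair of $\mathrm{Inv}(\sigma,\pi)$ lies under a pair of $X$ in $\sigma$, then $D(\sigma,\pi)\le\gamma\,c_\sigma(X)$.

(b) For all $\sigma,\pi$, we have $D(\sigma,\pi)\le\gamma\,c_\sigma(\mathrm{Inv}(\sigma,\pi))$.

**Proof:** (a) The graph $(\mathcal L,X)$ is a disjoint union of paths, possibly trivial, that are monotone in $\sigma$. On each path, independently, choose the odd or the even edges with probability 1/2 each. Let $Y$ be the resulting matching and put $\tau=\sigma Y$.

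For any label, one of the two choices moves it to the position of its lower partner, or fixes it if it has none. We then say that it *goes down*. The other choice does the same with its upper partner, and we say that it *goes up*.

Let $a\succ_\sigma b$. There are three cases.

- The labels lie on different paths. With probability 1/4, $a$ goes up and $b$ goes down, which preserves their order. With probability 1/4, $a$ goes down and $b$ goes up, which reverses their order if $\{a,b\}$ lies under a pair of $X$.
- They are neighbors on a path. Then each order has probability 1/2.
- They lie on one path and are not neighbors. Then $\{a,b\}$ lies under no pair of $X$, so $a\succ_\pi b$. This order holds in $\tau$ whenever $a$ goes up.

Thus $\tau$ agrees with $\pi$ on every pair with probability at least 1/4, and (1) applies.

(b) Scan $\mathrm{Inv}(\sigma,\pi)$ in decreasing order of $|\sigma(a)-\sigma(b)|$. Keep a pair with $a\succ_\sigma b$ if $a$ has no lower partner and $b$ has no upper partner among the pairs already kept. Every discarded pair lies under a kept one, so (a) applies. □

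**Lemma 5:** Let $X$ and $Y$ be matchings such that every pair of $Y$ lies under a pair of $X$ in $\sigma$. Then $D(\sigma,\sigma Y)\le4\gamma\,c_\sigma(X)$.

**Proof:** Let $Y_1$ consist of the pairs of $Y$ that lie under a pair of $X$ with the same upper label. Form $\pi$ from $\sigma$ as follows: for each $\{a,b\}\in Y_1$ with $a\succ_\sigma b$, remove $a$ and reinsert it immediately above $b$. In $\pi Y_1$, it stands immediately below $b$.

In either ranking, a pair inverted with respect to $\sigma$ consists of a moved label $a$ and a label $y$ with $\sigma(a)<\sigma(y)\le\sigma(b)$. Such a pair lies under a pair of $X$. By Lemma 4(a), both $\pi$ and $\pi Y_1$ are within $\gamma\,c_\sigma(X)$ of $\sigma$. Now (4) gives $D(\sigma,\sigma Y_1)\le2\gamma\,c_\sigma(X)$.

Each remaining pair lies under a pair of $X$ with the same lower label. These pairs are treated symmetrically, and (3) completes the proof. □

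Next we prove a converse of Lemma 4(b). The idea of making incomparable labels adjacent in a linear extension comes from two-processor scheduling [9]. The given pairs cannot always be made adjacent simultaneously, so we replace them by other pairs that control their exchange cost.

**Lemma 6:** For all $\sigma,\tau$,

$$c_\sigma(\mathrm{Inv}(\sigma,\tau))\le5\gamma^2D(\sigma,\tau).$$

**Proof:** Let $X\subseteq\mathrm{Inv}(\sigma,\tau)$ be a matching, and put $r=D(\sigma,\tau)$. Repeat the following until no pair of $X$ remains. Among the labels of the remaining pairs, let $a$ be the first in $\sigma$ and $b$ the first in $\tau$. Let $a'$ and $b'$ be their partners in $X$. Record $\{a,b\}$ and delete $\{a,a'\}$ and $\{b,b'\}$, which may coincide.

Since the pairs of $X$ are inverted,

$$\sigma(a)\le\sigma(b')<\sigma(b),\qquad\tau(b)\le\tau(a')<\tau(a).\tag{6}$$

The recorded pairs $z_1,z_2,\dots$ therefore form a matching $Z\subseteq\mathrm{Inv}(\sigma,\tau)$. By (6), we can partition $X$ into $X_1$ and $X_2$, where the pairs of $X_1$ lie under pairs of $Z$ in $\sigma$, and those of $X_2$ lie under pairs of $Z$ in $\tau$.

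Write $y\rhd y'$ if $y$ is above $y'$ in both rankings. This is a strict partial order in which the two labels of each $z_k$ are incomparable. If $l>k$, no label of $z_l$ precedes a label of $z_k$ in this order, because each label of $z_k$ was first in one of the two rankings.

Contracting every $z_k$ to a point consequently creates no directed cycle. Indeed, by transitivity a cycle could be shortened to pass only through contracted points, and each of its steps would then increase the index. A topological ordering now gives a ranking $\pi$ that extends $\rhd$ and places the labels of each $z_k$ next to each other.

For every $Z'\subseteq Z$, the ranking $\pi Z'$ also extends $\rhd$. It therefore agrees on each pair with $\sigma$ or with $\tau$. Apply (1) to the random ranking that equals $\tau$ with probability 1/4 and $\sigma$ otherwise. This gives $D(\sigma,\pi Z')\le\gamma r/4$. By (4), $c_\sigma(Z)\le\gamma r/2$, and symmetrically $c_\tau(Z)\le\gamma r/2$.

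Lemma 5 yields $D(\sigma,\sigma X_1)\le2\gamma^2r$ and $D(\tau,\tau X_2)\le2\gamma^2r$. By (3) and (5),

$$D(\sigma,\sigma X)\le(4\gamma^2+2)r\le5\gamma^2r.\qquad\square$$

### B. Pairwise Ranking and Stable Distances

**Lemma 7:** If $T$ is $\delta$-admissible, then for every $\sigma$,

$$c_\sigma(\mathrm{Back}(\sigma))\le5\gamma^3\lceil1/\delta\rceil\,R(\sigma).$$

**Proof:** Let $X\subseteq\mathrm{Back}(\sigma)$ be a matching. Draw $k=\lceil1/\delta\rceil$ independent rankings $\tau_1,\dots,\tau_k$ from $\Pr(\cdot\mid x)$. Let $X'$ consist of the pairs of $X$ that belong to some $\mathrm{Inv}(\sigma,\tau_i)$. By Lemma 6 and (3),

$$\mathbb E\,D(\sigma,\sigma X')\le5\gamma^2kR(\sigma).$$

By (2), a pair of $X$ is missing from $X'$ with probability at most $(1-\delta)^k\le1/\mathrm e$. Any two labels therefore have the same positions in $\sigma X'$ as in $\sigma X$ with probability at least $1-2/\mathrm e>1/4$. Apply (1) with $\pi=\sigma X$ and the random ranking $\sigma X'$. □

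**Lemma 8:** For every tournament $T$ and every $\sigma$,

$$c_\sigma(\mathrm{Back}(\rho))\le2628\,\gamma\,c_\sigma(\mathrm{Back}(\sigma)).$$

**Proof:** Let $X\subseteq\mathrm{Back}(\rho)$ be a matching, with sets $Q_e$ as in Theorem 3. Each set meets at most $6\cdot12=72$ others. We can thus divide $X$ into 73 classes, within each of which the sets are disjoint. Fix one class $X_0$.

Call a pair inside $Q_e$ *short* if, in $\sigma$, it lies under a pair of $\mathrm{Back}(\sigma)$ contained in $Q_e$. The short pairs connect $Q_e$. To see this, let $y\succ_\sigma z$ be consecutive among its labels. By strong connectivity, there is an arc $b\to a$ inside $Q_e$ with

$$\sigma(a)\le\sigma(y)<\sigma(z)\le\sigma(b).$$

Then $\{a,b\}\in\mathrm{Back}(\sigma)$, and each of $y,z$ either equals $a$ or forms a short pair with $a$.

The labels of $e$ are therefore joined by a path of at most five short pairs. Exchanging forward along this path and then back expresses their transposition as a product of at most nine transpositions of short pairs. Since the sets $Q_e$ are disjoint, we obtain

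$$X_0=Y_1Y_2\cdots Y_9,$$

where each $Y_j$ consists of at most one short pair from each set.

For each pair of $Y_j$, choose a pair of $\mathrm{Back}(\sigma)$ in the same set under which it lies. The chosen pairs form a matching. Lemma 5 gives $D(\sigma,\sigma Y_j)\le4\gamma\,c_\sigma(\mathrm{Back}(\sigma))$. The claim follows from (3), as $73\cdot9\cdot4=2628$. □

**Theorem 9:** Let $T$ be any tournament and $\rho$ the output of ORDER. For every label-invariant $\gamma$-stable distance $D$, with $\gamma\ge4$, and every ranking $\sigma$,

$$D(\sigma,\rho)\le2629\,\gamma^2\,c_\sigma(\mathrm{Back}(\sigma)).\tag{7}$$

If $T$ is $\delta$-admissible, then

$$R(\rho)\le(1+\kappa)\min_\sigma R(\sigma),\qquad\kappa=13145\,\gamma^5\lceil1/\delta\rceil.\tag{8}$$

**Proof:** On a pair where $\sigma$ and $\rho$ disagree, one of them disagrees with $T$. Lemma 4(b) therefore gives

$$D(\sigma,\rho)\le\gamma\,\bigl[c_\sigma(\mathrm{Back}(\sigma))+c_\sigma(\mathrm{Back}(\rho))\bigr],$$

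and (7) follows from Lemma 8. If $T$ is $\delta$-admissible, Lemma 7 then yields $D(\sigma,\rho)\le\kappa R(\sigma)$. Finally, $R(\rho)\le D(\sigma,\rho)+R(\sigma)$. □

**Remark:** For $q\ge1$, the bound $D(\sigma,\rho)\le\kappa R(\sigma)$ and the inequalities of Jensen and Minkowski give

$$\mathbb E\,D(\rho,\tau)^q\le(1+\kappa)^q\,\mathbb E\,D(\sigma,\tau)^q.$$

The same ranking thus achieves a constant factor for the sum of squared rank differences studied in [10].

### C. Necessity of the Assumptions

**Theorem 10:** Let $D$ be any label-invariant distance and let $\alpha\ge1$. Suppose that some procedure maps tournaments to rankings and has expected risk at most $\alpha\min_\sigma R(\sigma)$ for every distribution and every 1/4-admissible tournament. The procedure may be randomized, designed for $D$, and arbitrarily slow. Then $D$ is $(\alpha+1)$-stable, and ORDER achieves the factor $O(\alpha^5)$ on the same inputs, with an absolute implied constant.

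**Proof:** Let $T_\pi$ be the transitive tournament of a ranking $\pi$. It is admissible for the point mass at $\pi$, whose minimal risk is zero. On input $T_\pi$, the procedure must therefore return, almost surely, a ranking at distance zero from $\pi$.

Now let $\tau$ be as in (1). Then $T_\pi$ is 1/4-admissible for its distribution, so $R(\pi)\le\alpha R(\sigma)$. Hence

$$D(\sigma,\pi)\le R(\sigma)+R(\pi)\le(\alpha+1)R(\sigma).$$

Apply Theorem 9 with $\gamma=\max(4,\alpha+1)$ and $\delta=1/4$. □

Thus a family of label-invariant distances admits a constant factor from 1/4-admissible votes if and only if its members are $\gamma$-stable for a common $\gamma$.

The Hamming distances fail this test. Let $\tau$ exchange the first and last labels of $\sigma$ with probability 1/2 and equal $\sigma$ otherwise. Let $\pi$ move the first label to the end. Then (1) forces $\gamma\ge m$.

Label invariance cannot be dropped from Theorem 9. On a directed triangle, any prediction reverses some arc $a\to b$. Let $c$ be the third label. The triangle is 1/2-admissible for the equal mixture of $a\succ b\succ c$ and $c\succ a\succ b$. The distance that records only disagreement on $\{a,b\}$ is 4-stable. Its minimal risk is zero, but the prediction has risk one.

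### D. Connections with Voting Theory and Tournaments

Take $\Pr(\cdot\mid x)$ to be the empirical distribution of an electorate. By Theorem 9, its majority tournament, with ties broken arbitrarily, yields one consensus ranking that is an approximate median for all label-invariant $\gamma$-stable distances. It is well known that a random voter's ranking has expected factor at most 2 for each fixed distance. That observation requires complete rankings, and it does not provide one ranking that is good for all distances.

The result also has a form that involves no probabilities. Put $\Phi_D(\sigma)=c_\sigma(\mathrm{Back}(\sigma))$. For every tournament and every $D$ as in Theorem 9, Lemma 8 together with (5) and (7) gives

$$\Phi_D(\rho)\le6000\,\gamma^2\min_\sigma\Phi_D(\sigma).$$

Choose for $D$ Ulam's distance, maximum displacement, and the top-$k$ set distances. It follows that one ordering minimizes, up to absolute constants,

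- the number of labels needed to cover all backward arcs, whose minimum is the feedback vertex set number;
- the length of the longest backward arc;
- for every $k$, the largest number of disjoint backward arcs across the cut after position $k$.

## VI. CONCLUSION

For label-invariant distances and 1/4-admissible binary votes, a constant factor is achievable exactly when it is achievable for transitive votes. One polynomial-time procedure then achieves it for all these distances together. Up to this factor, neither the base learners nor the ranking procedure need to know the loss.

The constants proved here are far too large to predict practical performance, and we do not know the best dependence on $\gamma$. Theorem 10 concerns procedures that must accept all 1/4-admissible votes. Whether stability remains necessary for exact majority votes is open.
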